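# Changing Course: The Price of Adaptive Siting for Spatial Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring networks grow in response to their own readings. Existing confidence intervals for spatial associations under a Lipschitz mean treat the monitor locations as fixed, and we show that their coverage can fall to zero when later sites depend on earlier responses. We determine, up to logarithmic factors, how much wider a valid interval must be than the best interval for the same sites had they been fixed in advance. On every compact connected metric space, this price is an explicit function of the covering numbers. With $N$ observations and $M$ target locations in $[0,1]^D$, it is $\min\{M^{1/3},N^{D/(4D+6)}\}$. In the plane the price is therefore at most $N^{1/7}$, whereas general-purpose methods for adaptive data pay $N^{1/4}$. Our interval is valid in finite samples under any unknown siting rule, and its width guarantee holds at every realized design. The matching lower bound persists even when the rule is deterministic and known to the analyst.

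## 1 Introduction

An analyst who relates air pollution to health or to land use relies on monitors that someone else placed, often in light of earlier measurements. In the United States, the required number of PM$_{2.5}$ monitors in a metropolitan area depends on the concentrations recently recorded there [3]. In Great Britain, black-smoke monitors with high readings were more likely to be retained [4, 5].

Burt, Berlinghieri, Bates and Broderick [1] constructed confidence intervals for an association at chosen target locations without assuming a correct model or random sites. They require a Lipschitz mean and Gaussian errors that are independent of the sites. We ask what remains possible when the sites react to the data. Four existing approaches bear on this question, and none settles it.

**Fixed-Design Intervals.** The intervals of [1], their extension to discrete responses [2], and the optimal bias-aware intervals of [7, 8] all condition on the sites. But if a later site depends on an earlier reading, then that reading's error is no longer centered given the sites. Section 2 gives an example in which coverage tends to zero.

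**Models of Preferential Sampling.** Geostatistical corrections model how sites are selected [4, 5, 6]. Their conclusions depend on that model being right.

**Online Debiasing.** Asymptotic inference from adaptive data is available when the design stabilizes [9, 13], when sampling probabilities are known [14], or when few coordinates of a linear model are sampled adaptively [10, 11, 12]. Our mean is nonparametric, and our siting rule is arbitrary.

**Martingale Confidence Sets.** Confidence sets for the whole mean function are valid under any rule [15, 16]. Projecting such a set onto one coefficient inflates the fixed-design width by the square root of an effective dimension. For Lipschitz functions on $[0,1]^D$ that dimension is $N^{D/(D+2)}$, so the inflation in the plane is $N^{1/4}$. At that price, learning an association is no easier than learning the whole surface. For general linear and kernel models, the square root cannot be avoided [11, 17, 18].

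**Our Contribution.** We find the optimal inflation for Lipschitz means, up to logarithms, on every compact connected domain. On a cube it is polynomially smaller than the square root above. Theorem 8 constructs an interval that attains it for all targets, covariates and realized designs. Theorem 9 shows that no valid interval has a better guarantee. Theorem 10 shows that disclosing the siting rule does not help in general.

## 2 Problem Setup

Throughout, $c$, $C$ and $C_0$ denote positive universal constants.

**Data.** Let $(\mathcal S,d)$ be a compact metric space, and let $\mathcal F_L$ be the set of $L$-Lipschitz real functions on it. The source data are locations $S_1,\dots,S_N$, with repeats allowed, and responses $Y_n=f(S_n)+\epsilon_n$. We know the order in which they were collected. The target data are locations $S^\star_1,\dots,S^\star_M$ and a covariate matrix $X^\star\in\mathbb R^{M\times P}$. We keep two assumptions from [1] and weaken the sampling assumption.

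**Assumption 1.** The targets are fixed, the covariates are fixed functions of location, and $X^{\star\mathrm T}X^\star$ is invertible.

**Assumption 2.** $f\in\mathcal F_L$ for a known $L>0$.

**Assumption 3.** For some filtration $(\mathcal G_n)$, $S_n$ is $\mathcal G_{n-1}$-measurable and $Y_n$ is $\mathcal G_n$-measurable. For a known $\sigma>0$ and all real $t$, $\mathbb E[e^{t\epsilon_n}\mid\mathcal G_{n-1}]\le e^{\sigma^2t^2/2}$.

Each site may therefore depend on earlier readings, on outside randomness, and on whatever the network's operator knows about $f$. The errors may be heteroskedastic. Binary responses satisfy Assumption 3 with $\sigma=1/2$.

**Our Estimand.** As in [1], we want the $p$th coefficient of the best linear approximation to $f$ at the targets:
$$\theta=\sum_{m=1}^M w_mf(S^\star_m),\qquad w=e_p^{\mathrm T}(X^{\star\mathrm T}X^\star)^{-1}X^{\star\mathrm T}.$$
We regard $w$ as a signed measure on the set $T$ of target locations and write $\theta=w(f)$. Similarly, for $v\in\mathbb R^N$ we write $v(g)=\sum_nv_ng(S_n)$.

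**Review: Fixed Locations.** With fixed sites, the estimator $\sum_nv_nY_n$ has worst-case bias $B(v)=\sup_{g\in\mathcal F_L}|w(g)-v(g)|$, which is a Wasserstein distance [1]. Define
$$\omega(S)=\min_{v\in\mathbb R^N}\big\{B(v)+\sigma\|v\|_2\big\}.$$
For fixed sites and independent $\mathcal N(0,\sigma^2)$ errors, $\omega(S)$ is the minimax width of a $1-\alpha$ interval, up to constants depending on $\alpha\le1/10$ [7, 8]. It is our benchmark.

**Why Conditioning Fails.** Take $f=0$, Gaussian errors, an intercept, and a balanced covariate $x_m=\pm1$, so the slope has $w_m=x_m/M$. Place one monitor at distance $r$ from each target, with $r$ much smaller than the spacing between targets. If $x_m=1$ and the reading is positive, place a second monitor at the target. Otherwise, place it at distance $2r$.

As $M\to\infty$, the nearest-neighbor estimate of [1] converges in probability to $-\sigma/(2\sqrt{2\pi})$. Its known-$\sigma$ interval has half-width at most $Lr+\Phi^{-1}(1-\alpha/2)\sigma/\sqrt M$. If also $r\to0$, the coverage of $\theta=0$ tends to zero.

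**Definition 4 (Price of Adaptive Siting).** An interval $I$ is *valid* if $\Pr(\theta\in I)\ge1-\alpha$ whenever Assumptions 1–3 hold. The price $\rho(M,N)$ is the infimum of the numbers $\rho$ with the following property: for every choice of at most $M$ targets and their covariates, some valid interval has width $|I|\le\rho\,\omega(S)$ on every data set.

## 3 Quota-Driven Inference

Let $\mathcal N(h)$ be the least number of closed balls of radius $h$ that cover $\mathcal S$. We will show that the price is governed by
$$R^\star=\inf_{h>0}\ \max\Big\{\min\{M,\mathcal N(h)\}^{1/3},\ \big(N\min\{1,L^2h^2/\sigma^2\}\big)^{1/4}\Big\}.\tag{1}$$

In constructions and proofs, we rescale distances and responses so that $L=\sigma=1$, and we write $\Delta$ for the rescaled diameter of $\mathcal S$. In this section, $R$ is a power of two with $R^\star<R\le2R^\star$. We fix $h>0$ such that
$$\min\{M,\mathcal N(h)\}\le R^3,\qquad N\min\{1,h^2\}\le R^4.\tag{2}$$

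A weighted sum of errors concentrates if each weight is set before its reading is seen. The weights that attain $\omega(S)$ cannot be set this way, because they depend on later sites. We instead give each small region a quota in advance and use its first arrivals. Some quotas will never be filled, and the main difficulty is to choose regions for which this does little harm.

**A Hierarchy of Cells.** An ultrametric is a metric with $u(x,z)\le\max\{u(x,y),u(y,z)\}$. Its closed balls of any one radius form a partition.

**Lemma 5.** There is a probability distribution on a set $\mathcal U$ of at most $M^2$ ultrametrics on $T$ with the following properties. Every $u\in\mathcal U$ satisfies $u\ge d$ and has at most $R^3$ distinct closed balls of radius $4h$. For all $x,y\in T$, $\mathbb E\,u(x,y)\le\Gamma d(x,y)$, where $\Gamma=C\log^2(2M)\ge1$.

See Appendix B.1 for a proof. Fix $u\in\mathcal U$, and let $t(s)$ be the target nearest to $s$, with ties broken by index. For each $j\in\mathbb Z$ and each closed $u$-ball $E\subseteq T$ of radius $2^j$, define the *cell*
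$$Q=\{s\in\mathcal S:\ t(s)\in E,\ d(s,t(s))\le2^j\},\qquad r_Q=2^j.$$
Cells with different radii count as different cells, even if they are equal as sets. Each cell lies in a unique *parent* of twice its radius. We write $Q'\preceq Q$ if $Q'$ is $Q$ or a descendant of $Q$. Any two cells are comparable or disjoint. Every point of $Q$ is within $2r_Q$ of every target in $Q$.

Let $N_Q$ be the number of sources in $Q$, and put
$$V(Q)=\sum_{Q'\preceq Q}r_{Q'}|w(Q')|.$$
This quantity is at most $2r_Q\|w\|_1$ and does not depend on the sources. It measures how much $\theta$ can change when $f$ is perturbed by about $r_Q$ inside $Q$, allowing for cancellation between positive and negative weights. The next lemma, proved in Appendix B.2, ties it to the benchmark.

**Lemma 6.** For every design $S$ there is a $u\in\mathcal U$ such that, for every $\lambda\ge12\Gamma\omega(S)$ and every family $\mathcal A$ of disjoint cells,
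$$\sum_{Q\in\mathcal A}V(Q)\le\lambda\max\Big\{1,\Big(\sum_{Q\in\mathcal A}N_Qr_Q^2\Big)^{1/2}\Big\}.\tag{3}$$

**Quota Weights.** For a cell $A$, let $\mathrm{sub}(A)$ be the set of its descendants of radius $r_A/R$, and put $W(A)=\sum_{Q\in\mathrm{sub}(A)}V(Q)$.

**Definition 7 (Quota Weights).** Fix $u\in\mathcal U$ and $\lambda>0$.

1. A cell $A$ is *light* if $r_A\le1$ and $W(A)\le\lambda/R^2$. The maximal light cells are the *districts*.
2. The *strata* are the cells in $\mathrm{sub}(A)$, as $A$ ranges over the districts.
3. A stratum $Q$ has *quota* $q_Q=\lceil|w(Q)|/(\lambda r_Q)\rceil$.
4. Set $v^{u,\lambda}_n=w(Q)/q_Q$ if $S_n$ is among the first $q_Q$ sources to fall in stratum $Q$. Set all other weights to zero.
5. Put $\tau_{u,\lambda}^2=\sum w(Q)^2/q_Q$, where the sum is over strata with $w(Q)\ne0$.

Descendants of light cells are light, and all sufficiently small cells are light. So the strata are disjoint and cover $T$. The weight $v_n^{u,\lambda}$ depends only on $S_1,\dots,S_n$. The bound $\tau_{u,\lambda}\ge\|v^{u,\lambda}\|_2$ is not random.

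**Quota-Driven Confidence Intervals.** The right pair $(u,\lambda)$ depends on the final design, so we use a list of pairs simultaneously. Let $\mathcal R$ be the set of powers of two in $[N^{-1/2},\,2(2+\Delta)]$, and define
$$\omega_0=\sup\{w(g):g\in\mathcal F_1,\ |g|\le1\},\qquad\Lambda=\{12\Gamma\omega_0r:r\in\mathcal R\},\qquad\kappa=\sqrt{2\log\frac{4M^2N|\mathcal R|}{\alpha}}.$$
Let $\mathcal O$ be the family of closed $d$-balls with center in $T$ and radius in $\mathcal R$, and let $N_O$ count the sources in $O\in\mathcal O$. Let $\mathcal C$ consist of the $g\in\mathcal F_1$ that satisfy
$$\Big|\sum_{n:S_n\in O}(Y_n-g(S_n))\Big|\le\kappa\sqrt{N_O}\quad\text{for all }O\in\mathcal O,\tag{4}$$
$$\Big|\sum_nv_n^{u,\lambda}(Y_n-g(S_n))\Big|\le\kappa\,\tau_{u,\lambda}\quad\text{for all }(u,\lambda)\in\mathcal U\times\Lambda.\tag{5}$$
Our interval is $I=\{w(g):g\in\mathcal C\}$. A real Lipschitz function on a subset extends to the whole space with the same constant. So the endpoints of $I$ solve two linear programs in the values of $g$ at the sources and targets.

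**Theorem 8.** Under Assumptions 1–3, $\Pr(\theta\in I)\ge1-\alpha$. Moreover, on every data set,
$$|I|\le C\,\kappa\log^2(2M)\,R^\star\,\omega(S).$$

We give the proof in Appendix B.3. It applies (3) to several different families of cells. The unfilled strata turn out to carry little weight, and (4) controls $f$ on them at a scale $R$ times coarser. Where even that coarser scale is unresolved, we bound the contributions of $w$ and of the quota weights separately. At most $R^2$ such places contain a source.

## 4 Matching Lower Bounds

In this section, $\mathcal S$ is connected, $\alpha\le1/10$ and $R^\star\ge C_0$. Both lower bounds use independent $\mathcal N(0,\sigma^2)$ errors and a regression on an intercept and one binary covariate.

**An Unknown Rule.** The following calculation explains the cube root. Give each of $K$ targets a pilot reading with unit noise at distance $\delta$. Then follow up with precise readings at all but a fraction $\delta$ of the targets. Had the sites been fixed, the error would be of order $\delta^2+\sqrt{\delta/K}$. But choosing which targets to abandon can conceal a shift of size $\delta$ between every pilot site and its target. The ratio of the two errors is largest at $\delta=K^{-1/3}$.

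**Theorem 9.** There is a choice of at most $M$ targets and their covariates with the following property. For every valid interval $I$, there are an $f\in\mathcal F_L$ and a siting rule under which, with probability at least $2/3$,
$$\omega(S)\le\frac{16\sigma}{\sqrt N}\qquad\text{and}\qquad|I|\ge\frac{R^\star\sigma}{6\sqrt N}.$$

See Appendix B.4 for a proof. The rule there adapts only once.

**A Known Rule.** The operator in Theorem 9 uses knowledge of $f$. One might hope that the price disappears when sites follow a published protocol that uses only recorded readings. It does not, because the protocol can obtain the information it needs by measuring $f$ elsewhere.

**Theorem 10.** There are at most $M$ targets with covariates, and a single deterministic rule $S_n=\varphi_n(Y_1,\dots,Y_{n-1})$, with the following property. Suppose $I$ has coverage $1-\alpha$ for every $f\in\mathcal F_L$ under this one rule. Then for some $f\in\mathcal F_L$, with probability at least $2/3$,
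$$|I|\ge c\,\frac{R^\star}{\log R^\star}\,\omega(S).$$

See Appendix B.5 for a proof.

**The Price of Adaptive Siting.** Theorems 8 and 9 give our main conclusion.

**Corollary 11.** Under the conditions of this section,
$$R^\star/96\ \le\ \rho(M,N)\ \le\ C\,\kappa\log^2(2M)\,R^\star.$$
On $[0,1]^D$ with $d(s,s')=\|s-s'\|^\beta$, for fixed $L$, $\sigma$, $D$ and $0<\beta\le1$,
$$R^\star\asymp\min\big\{M^{1/3},\ N^{D/(4D+6\beta)}\big\}.$$

The second statement follows by substituting $\mathcal N(h)\asymp h^{-D/\beta}$ in (1), and it covers Hölder means as well as Lipschitz ones.

For example, take a Lipschitz mean in the plane, with $M\ge N^{3/7}$ and $M$ polynomial in $N$. Consider the designs that would allow width of order $N^{-1/2}$ had they been fixed. Under adaptive siting, the best width that can be guaranteed over these designs is $N^{-5/14}$, up to logarithms.

## 5 Discussion

Spatial smoothness supports valid inference on associations even when the sites react to the data. The cost is polynomial, but it is smaller than the cost of a confidence set for the whole surface. Beyond the locations and readings, the analyst needs only the order in which the readings were taken.

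Our lower bounds are worst-case statements, and particular designs can be cheaper. Suppose each of $K\asymp N$ prespecified equal subsquares of $[0,1]^2$ receives a source, and $|w|(Q)=O(1/K)$ for each subsquare $Q$. Weighting the first arrival in $Q$ by $w(Q)$ then gives error $O(N^{-1/2})$. Likewise, the rule in Theorem 10 is artificial. It excludes a general guarantee for known rules, but it says nothing about any particular protocol.

Our results are theoretical, and we have not optimized constants or logarithms. We also require known bounds $L$ and $\sigma$. We leave open the price for means smoother than Lipschitz.

## References

[1] D. R. Burt, R. Berlinghieri, S. Bates and T. Broderick. Smooth sailing: Lipschitz-driven uncertainty quantification for spatial association. *NeurIPS*, 2025. arXiv:2502.06067.

[2] D. R. Burt, R. Berlinghieri and T. Broderick. Wrong model, right uncertainty: Spatial associations for discrete data with misspecification. arXiv:2509.01776.

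[3] U.S. Code of Federal Regulations, Title 40, Part 58, Appendix D.

[4] J. V. Zidek, G. Shaddick and C. G. Taylor. Reducing estimation bias in adaptively changing monitoring networks with preferential site selection. *Ann. Appl. Stat.*, 2014.

[5] J. Watson, J. V. Zidek and G. Shaddick. A general theory for preferential sampling in environmental networks. *Ann. Appl. Stat.*, 2019.

[6] P. J. Diggle, R. Menezes and T. Su. Geostatistical inference under preferential sampling. *J. R. Stat. Soc. C*, 2010.

[7] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[8] T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 2018.

[9] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.

[10] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.

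[11] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[12] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

[13] Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

[14] V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.

[15] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[16] R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

[17] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

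[18] H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

[19] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.

[20] G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.

[21] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[22] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

[23] C. Dong, L. Chen and Z. Wen. When private set intersection meets big data: An efficient and scalable protocol. *ACM CCS*, 2013.

## Appendix A Extended Related Work

**Adaptive Inference.** The closest work compares adaptive and fixed-design errors in linear and kernel models [11, 12, 17, 18]. Those lower bounds are free to choose the feature vectors or the kernel, so they do not determine the price for a Lipschitz mean on a given domain. Weights that depend only on the past are the basis of online debiasing [10]. Using an arm's first few draws is a standard device in bandit analysis, and bounds on local averages like (4) appear in Lipschitz bandits [16].

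**Transport on Trees.** Lemma 5 combines the tree embedding of [19] with the random partition of [20]. Expressing transport costs as sums over the cells of a random tree goes back to [21]. To our knowledge, the choice of strata and quotas in Definition 7, and its comparison with $\omega(S)$ at every design, are new.

**Indistinguishability.** Keeping only the overlap of two densities is a familiar way to prove lower bounds in robust statistics; see, for example, [22]. The storage scheme in the proof of Theorem 10 is a version of the garbled Bloom filter of [23].

## Appendix B Proofs

We take $L=\sigma=1$ throughout.

### B.1 Proof of Lemma 5

Let $\mathcal Z$ be either $T$ or the set of centers of a smallest $h$-cover of $\mathcal S$, whichever is smaller. Then $|\mathcal Z|\le\min\{M,R^3\}$, and every target is within $h$ of $\mathcal Z$.

The theorem of [19] states that every $k$-point metric space carries a random ultrametric $u_0\ge d$ with $\mathbb E\,u_0(x,y)\le C\log(2k)\,d(x,y)$ for all $x,y$. Apply it to $T\cup\mathcal Z$, and call the resulting factor $\Gamma_0\ge1$.

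Independently, order $\mathcal Z$ uniformly at random and draw $\varrho$ uniformly from $[h,2h]$. For $x\in T$, let $\zeta(x)$ be the first point of $\mathcal Z$ within $\varrho$ of $x$.

Fix $x,y\in T$, and list $\mathcal Z$ as $z_1,z_2,\dots$ by increasing distance from $\{x,y\}$. Let $z_i$ be the first point in the random order that lies within $\varrho$ of $x$ or $y$. Then $z_i$ precedes $z_1,\dots,z_{i-1}$ in the random order. If $\zeta(x)\ne\zeta(y)$, then $\varrho$ also lies between $d(z_i,x)$ and $d(z_i,y)$. Therefore
$$\Pr(\zeta(x)\ne\zeta(y))\le\sum_{i\le|\mathcal Z|}\frac{d(x,y)}{ih}\le(1+\log M)\frac{d(x,y)}h.$$

Now define
$$u(x,y)=\begin{cases}\min\{u_0(x,y),4h\},&\zeta(x)=\zeta(y),\\4h+u_0(\zeta(x),\zeta(y)),&\text{otherwise.}\end{cases}$$
This is an ultrametric whose closed balls of radius $4h$ are the fibers of $\zeta$. It dominates $d$ because $d(x,\zeta(x))\le2h$. By independence,
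$$\mathbb E\,u(x,y)\le\Gamma_0d(x,y)+\Pr(\zeta(x)\ne\zeta(y))\big(4h+\Gamma_0(d(x,y)+4h)\big)\le C\log^2(2M)\,d(x,y).$$
By Carathéodory's theorem, a mixture of at most $\binom M2+1\le M^2$ realizations of $u$ has the same expected distances. ∎

### B.2 Proof of Lemma 6

Let $v$ attain $\omega(S)$. Since $B(v)<\infty$, $v$ and $w$ have the same total mass. By Kantorovich–Rubinstein duality, there is a transport plan of cost $B(v)$ from the atoms $(w_m^+),(v_n^-)$ to the atoms $(w_m^-),(v_n^+)$. Discard every shipment between two sources. What remains is a representation
$$w-\tilde v=\sum_ka_k(\delta_{s_k}-\delta_{s_k'}),\qquad a_k\ge0,\qquad\sum_ka_kd(s_k,s_k')\le B(v).$$
Here $\tilde v=\sum_n\tilde v_n\delta_{S_n}$ with $|\tilde v_n|\le|v_n|$, and each pair $(s_k,s_k')$ contains a target.

For $x\in T$ and $s\in\mathcal S$, put $\ell=\max\{u(x,t(s)),d(s,t(s))\}$. The two points share a cell at every radius $2^j\ge\ell$. Hence
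$$\sum_Qr_Q|1_Q(x)-1_Q(s)|\le\sum_{j:\,2^j<\ell}2\cdot2^j\le4\ell.$$
Since $d(s,t(s))\le d(x,s)$ and $d(x,t(s))\le2d(x,s)$, Lemma 5 gives $\mathbb E[4\ell]\le12\Gamma d(x,s)$. Summing over shipments shows that some $u\in\mathcal U$ satisfies
$$\sum_Qr_Q|(w-\tilde v)(Q)|\le12\Gamma B(v),$$
where the sum is over all cells.

For any cell $Q$, we also have $\sum_{Q'\preceq Q}r_{Q'}|\tilde v(Q')|\le2r_Q\sum_{n:S_n\in Q}|v_n|$. Disjoint cells have no common descendants. So the triangle and Cauchy–Schwarz inequalities give
$$\sum_{Q\in\mathcal A}V(Q)\le12\Gamma B(v)+2\|v\|_2\Big(\sum_{Q\in\mathcal A}N_Qr_Q^2\Big)^{1/2},$$
which implies (3). ∎

### B.3 Proof of Theorem 8

We first record the error made by replacing all the targets in a cell with one point.

**Lemma 12.** If $g\in\mathcal F_1$, $Q$ is a cell and $s\in Q$, then $|w(g1_Q)-w(Q)g(s)|\le2V(Q)$.

*Proof.* Choose a target $x_{Q'}$ in every cell $Q'$. Sufficiently small cells contain only one target, so telescoping gives
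$$w(g1_Q)-w(Q)g(s)=w(Q)\big(g(x_Q)-g(s)\big)+\sum_{Q'\prec Q}w(Q')\big(g(x_{Q'})-g(x_{\mathrm{parent}(Q')})\big).$$
For each $Q'\preceq Q$, the difference multiplying $w(Q')$ is at most $2r_{Q'}$ in absolute value. ∎

**Coverage.** Suppose each $a_n$ is bounded and $\mathcal G_{n-1}$-measurable. By Assumption 3, $\exp(t\sum a_n\epsilon_n-\tfrac{t^2}2\sum a_n^2)$ has mean at most one. Taking $t=\pm\kappa/\tau$ shows that, for any nonrandom $\tau>0$,
$$\Pr\Big(\Big|\sum a_n\epsilon_n\Big|>\kappa\tau,\ \sum a_n^2\le\tau^2\Big)\le2e^{-\kappa^2/2}.$$
Apply this with $a_n=1_O(S_n)$, for each $O\in\mathcal O$ and each $\tau^2\in\{1,\dots,N\}$. Apply it also with $a=v^{u,\lambda}$ and $\tau=\tau_{u,\lambda}$; constraint (5) is trivial if $\tau_{u,\lambda}=0$. There are at most $2M^2N|\mathcal R|$ events in all, so $\Pr(f\in\mathcal C)\ge1-\alpha$.

The rest of the proof is deterministic. Fix a data set.

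**Step 1: Choosing $u$ and $\lambda$.** If $g\in\mathcal F_1$ and $|g|\le1$, then $w(g)\le B(v)+\sqrt N\|v\|_2$ for every $v$. Thus $\omega(S)\ge\omega_0/\sqrt N$.

For the other direction, take $v=(w(1),0,\dots,0)$. Then $\|v\|_2\le\omega_0$. Considering $(g-g(S_1))/(1+\Delta)$ for $g\in\mathcal F_1$ shows that $B(v)\le(1+\Delta)\omega_0$. Thus $\omega(S)\le(2+\Delta)\omega_0$.

It follows that some $\lambda\in\Lambda$ satisfies $12\Gamma\omega(S)\le\lambda\le24\Gamma\omega(S)$. Fix this $\lambda$ and the $u$ from Lemma 6, so that (3) holds. From now on, $v=v^{u,\lambda}$ and $\tau=\tau_{u,\lambda}$.

**Step 2: The Total Cost of the Strata.** A district of radius at least $4h$ contains a whole $u$-ball of radius $4h$. There are at most $R^3$ such districts, and each has $W(A)\le\lambda/R^2$.

The strata of the remaining districts have radius at most $\min\{1,4h\}/R$. By (2), they satisfy $\sum N_Qr_Q^2\le16R^2$. Applying (3) to them and adding the two parts gives
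$$\sum_{\text{strata}}V(Q)\le5R\lambda.\tag{6}$$
By the definition of the quotas, $|v_n|\le\lambda r_Q$ whenever $S_n$ lies in stratum $Q$. Similarly,
$$\tau^2\le\lambda\sum_{\text{strata}}r_Q|w(Q)|\le5R\lambda^2.\tag{7}$$

**Step 3: Unfilled Strata Carry Little Weight.** Call a stratum *unfilled* if $N_Q<q_Q$. Since $N_Q$ is an integer, such a stratum has $N_Q\le|w(Q)|/(\lambda r_Q)$. Put $F=\sum_{\text{unfilled}}r_Q|w(Q)|$. Then $\sum_{\text{unfilled}}N_Qr_Q^2\le F/\lambda$, and (3) gives $F\le\lambda\max\{1,\sqrt{F/\lambda}\}$. Hence
$$F\le\lambda.\tag{8}$$

**Step 4: Few Holes Are Occupied.** Call a cell *sparse* if $N_Qr_Q^2\le1$. Descendants of sparse cells are sparse, and sufficiently large cells are not sparse. A *hole* is a maximal sparse cell that is not light. Distinct holes are disjoint.

A district that meets a hole is a descendant of that hole, because descendants of light cells are light. A district that meets no hole has a parent that is not sparse. Otherwise the maximal sparse cell containing that parent would be a hole.

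Let $k$ be the number of holes that contain a source. Such a hole $H$ has $r_H\le1$, so $W(H)>\lambda/R^2$. The cells in $\mathrm{sub}(H)$, over these $k$ holes, satisfy $\sum N_Qr_Q^2\le k/R^2$. So (3) gives
$$k/R^2\le\max\{1,\sqrt k/R\},$$
and therefore $k\le R^2$. Empty holes contribute nothing to $\sum_HN_Hr_H^2$. Applying (3) to all the holes now yields
$$\sum_{\text{holes}}V(H)\le R\lambda.\tag{9}$$

**Step 5: The Width.** Take $g_1,g_2\in\mathcal C$ and put $g=(g_1-g_2)/2\in\mathcal F_1$. By (5) and (7), $|v(g)|\le\kappa\tau\le3\kappa R\lambda$.

Suppose $Q$ is not sparse, so that $r_Q>N^{-1/2}$. The ball $O$ of radius $2r_Q$ around a target in $Q$ contains $Q$. It belongs to $\mathcal O$, because the largest listed radius already gives all of $\mathcal S$. By (4), the average of $g$ over the sources in $O$ is at most $\kappa/\sqrt{N_O}\le\kappa r_Q$ in absolute value. Since $O$ has diameter at most $4r_Q$,
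$$|g|\le(\kappa+4)r_Q\quad\text{on every cell $Q$ that is not sparse.}\tag{10}$$

Put $\kappa'=2(\kappa+4)$. We split $(w-v)(g)$ between the holes and the strata outside them. These sets are disjoint, and together they carry both $w$ and $v$.

*Holes.* The parent of a hole $H$ is not sparse, so $|g|\le\kappa'r_H$ on $H$. Lemma 12 then gives $|w(g1_H)|\le(2+\kappa')V(H)$. Every source in $H$ has $|v_n|\le\lambda r_H/R$, so $|v(g1_H)|\le\kappa'\lambda N_Hr_H^2/R$. By (9) and $k\le R^2$, the holes contribute at most $(2+2\kappa')R\lambda$.

*Strata outside the holes.* The district of such a stratum $Q$ has a parent that is not sparse. So (10) gives $|g|\le\kappa'Rr_Q$ on $Q$. If $w(Q)=0$, Lemma 12 bounds the contribution of $Q$ by $2V(Q)$. Otherwise, let $m=\min\{N_Q,q_Q\}$ and write
$$(w-v)(g1_Q)=\frac1{q_Q}\sum_{n:\,S_n\in Q,\ v_n\ne0}\big[w(g1_Q)-w(Q)g(S_n)\big]+\Big(1-\frac m{q_Q}\Big)w(g1_Q).$$
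By Lemma 12,
$$|(w-v)(g1_Q)|\le2V(Q)+\kappa'Rr_Q|w(Q)|\,1\{Q\text{ is unfilled}\}.$$
By (6) and (8), these strata contribute at most $(10+\kappa')R\lambda$.

Adding the bound on $|v(g)|$ gives $|w(g)|\le9(\kappa+4)R\lambda$. Hence $|I|\le18(\kappa+4)R\lambda$. The theorem follows from $R\le2R^\star$ and $\lambda\le24\Gamma\omega(S)$. ∎

### B.4 Proof of Theorem 9

We redefine $h$ and $R$ for the lower bounds.

**Step 1: Locations.** Taking a large radius in (1) shows that $R^\star\le N^{1/4}$. Put $h=(R^\star/2)^2/\sqrt N\le1/4$. At this $h$, the second term in (1) equals $R^\star/2$, so $\min\{M,\mathcal N(h)\}\ge(R^\star)^3$. A maximal set with pairwise distances greater than $h$ is an $h$-cover. It therefore has at least $(R^\star)^3$ points, which we call *anchors*.

Let $R$ be a large even integer with $R\le R^\star/7$, and set
$$K=R^3,\qquad\delta=1/R,\qquad n_1=\lceil64/h^2\rceil,\qquad\eta=n_1^{-1/2}\in[h/9,h/8].$$
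These choices give
$$2KRn_1\le130R^4/h^2\le N.\tag{11}$$

Use $K$ anchors as targets $t_1,\dots,t_K$, and reserve one more anchor $s_0$. Give half the targets covariate $x_i=1$ and the rest $x_i=-1$. The slope then has $w_i=x_i/K$. By connectedness, there is a *pilot site* $c_i$ with $d(c_i,t_i)=\eta\delta$.

**Step 2: Two Priors.** Draw $G_1,\dots,G_K$ independently from the density $\psi(x)=(1-|x|)_+$. Under hypothesis $b\in\{-1,1\}$, put $U_i=G_i+b\delta$ and
$$f(c_i)=\eta x_iG_i,\qquad f(t_i)=\eta x_iU_i,\qquad f(s_0)=0.$$
The values at $c_i$ and $t_i$ differ by exactly $d(c_i,t_i)$. Every other pair of sites is at least $6\eta$ apart, and its values differ by at most $4\eta$. So $f$ extends to a member of $\mathcal F_1$.

We have $\theta=\eta(\bar G+b\delta)$, where $\bar G$ has mean zero and variance $1/(6K)$. By Chebyshev's inequality,
$$\Pr\nolimits_b(b\theta<\eta\delta/2)\le2/(3R).\tag{12}$$

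**Step 3: The Rule.** Take $n_1$ readings at each $c_i$, and let $Z_i$ be their mean multiplied by $x_i/\eta$. Writing $\phi$ for the standard normal density, the pair $(Z_i,U_i)$ has density
$$p_b(z,u)=\psi(u-b\delta)\,\phi(z-u+b\delta).$$
Its $z$-marginal does not depend on $b$.

Shifting a symmetric unimodal density by $2\delta$ moves it, in total variation, by at most $2\delta$ times its maximum. Applying this to both factors gives $\mathrm{TV}(p_1,p_{-1})\le3\delta$.

Draw independent indicators $E_i\sim\mathrm{Bernoulli}(\pi_b(Z_i,U_i))$, where
$$\pi_b=(1-\delta)\frac{\min\{p_1,p_{-1}\}}{p_b}.$$
If $E_i=1$, *follow up* with $Rn_1$ readings at $t_i$. Take all remaining readings at $s_0$. By (11), $N$ readings suffice. For each fixed $f$, this rule satisfies Assumption 3.

**Step 4: The Data Have the Same Law Under Both Hypotheses.** On $\{E_i=1\}$, the pair $(Z_i,U_i)$ has subdensity $(1-\delta)\min\{p_1,p_{-1}\}$, which does not depend on $b$. Neither does the law of $Z_i$. By subtraction, neither does the subdensity of $Z_i$ on $\{E_i=0\}$.

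The independent triples $(Z_i,E_i,E_iU_i)$ therefore have the same law under both hypotheses. The data are generated from these triples, the centered pilot residuals and fresh Gaussian noise, by a mechanism that does not involve $b$.

**Step 5: The Benchmark Is Small.** We have $\Pr(E_i=0)\le4\delta$. By Chebyshev's inequality, with probability at least $1-4/R^2$, at most $5R^2$ targets have $E_i=0$.

Define $v$ by spreading $w_i$ evenly over the readings at $t_i$ if $E_i=1$, and over those at $c_i$ otherwise. On the event above,
$$B(v)\le\frac{5R^2\eta\delta}K=\frac{5\eta}{R^2},\qquad\|v\|_2^2\le\frac{\eta^2}{K^2}\Big(\frac KR+5R^2\Big)=\frac{6\eta^2}{R^4}.$$
Hence $\omega(S)\le8\eta/R^2$ on that event.

**Step 6: Conclusion.** Suppose $I$ misses $\theta$ with probability $\alpha_b$ under hypothesis $b$. By (12), $I$ meets the half-line $\{y:by\ge\eta\delta/2\}$ with probability at least $1-\alpha_b-2/(3R)$. By Step 4, the statements for $b=1$ and $b=-1$ concern the same law. Together with Step 5, this gives
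$$\Pr\Big(|I|\ge\frac\eta R,\ \omega(S)\le\frac{8\eta}{R^2}\Big)\ge1-\alpha_1-\alpha_{-1}-\frac4{3R}-\frac4{R^2}.\tag{13}$$

Take $R$ to be the largest even integer not exceeding $R^\star/7$. A valid interval has $\alpha_b\le1/10$, so the right side exceeds $2/3$ when $C_0$ is large. Some $f$ in the support of a prior, paired with its rule, attains at least this probability. Finally, $R^\star/8\le R\le R^\star/7$ gives $8\eta/R^2\le16/\sqrt N$ and $\eta/R\ge R^\star/(6\sqrt N)$. ∎

### B.5 Proof of Theorem 10

We reuse the construction in Appendix B.4, taking $R$ to be the largest even integer not exceeding $c_1R^\star/\log R^\star$ for a small universal $c_1$. The plan is to store in $f$ a follow-up decision for every possible pilot result. The rule will retrieve the decisions it needs and reveal almost nothing else.

**Step 1: A Table of Decisions.** Put $\bar z=1+2\sqrt{\log K}$ and $\xi=1/(300R)$. Choose $z_1,\dots,z_J\in[-\bar z,\bar z]$, with $J\le CR\bar z$, so that every point of this interval is within $\xi$ of one of them. Let $j(z)$ index a point nearest to $z$.

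Call each pair $(i,j)$ a *key*. Given $(U_i)$, declare each key *blocked* independently with probability $1-\pi_b(z_j,U_i)$. The keys $(i,j(Z_i))$ are *queried*. A key is *relevant* if it is blocked or queried.

Explicitly,
$$\pi_b(z,u)=(1-\delta)\min\Big\{1,\ \frac{\psi(u+b\delta)}{\psi(u-b\delta)}\,e^{2b\delta(z-u)}\Big\}.\tag{14}$$
It follows that
$$1-\pi_b(z,u)\le\delta+\Big(1-\frac{\psi(u+b\delta)}{\psi(u-b\delta)}\Big)_++2\delta|z-u|.$$
At $u=U_i$, the middle term has mean at most $2\delta$. So the expected number of blocked keys is at most $KJ\delta(2\bar z+7)\le CK\log K$. By Markov's inequality, there is an integer $s$ with $K\le s\le CK\log K$ such that at most $s$ keys are relevant with probability at least $0.999$.

**Step 2: Storing the Decisions in $f$.** Let $k=\lceil2\log_2s\rceil$. Form $k$ arrays, each holding $2s$ words of $k$ bits. Give every key one *address* in each array, uniformly and independently of everything above. The *checksum* of a key is the bitwise sum modulo two of the $k$ words at its addresses. Draw the contents of the arrays uniformly from the linear subspace on which every blocked key has checksum zero.

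Assign each of the $2sk^2$ bits its own unused anchor, and set $f$ at that anchor equal to $\eta$ times the bit. There are enough anchors, because $K+1+2sk^2\le CR^3\log^3R\le(R^\star)^3$ when $c_1$ is small. The Lipschitz check in Appendix B.4 still applies. For fixed addresses, we have now defined two priors on $\mathcal F_1$, and $f$ is independent of the observation errors.

**Step 3: The Rule.** Take the pilot readings as before. For each $i$, read the $k^2$ bits at the addresses of the queried key $(i,j(Z_i))$. To read a bit, average $\lceil16\log K\rceil n_1$ observations at its anchor and compare the average with $\eta/2$. Follow up at $t_i$ exactly when the resulting checksum is nonzero. Take all remaining readings at $s_0$.

For large $R$, we have $1+R+k^2\lceil16\log K\rceil\le2R$, so (11) shows that $N$ readings suffice. For fixed addresses, the rule is a deterministic function of past responses. Each attempt to read a bit fails with probability at most $K^{-2}$. So all attempts succeed except with probability $k^2/K$.

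**Step 4: The Arrays Reveal Only the Queried Decisions.** Call an address of a relevant key *private* if no other relevant key shares it. The set of relevant keys is independent of the addresses. If there are at most $s$ relevant keys, each one lacks a private address with probability at most $2^{-k}$. So every relevant key has a private address, except with probability $0.001+1/s$.

On this event, designate one private word for each relevant key. The arrays can be generated by drawing all words independently and uniformly, and then overwriting the designated word of each blocked key to make its checksum zero. The designated words of blocked keys that are not queried are never read. Thus the words that are read are uniform, subject only to zero checksums for the queried keys that are blocked. A queried key that is not blocked has checksum zero with probability $2^{-k}$.

Let $E_i'$ indicate that the key $(i,j(Z_i))$ is not blocked. Define an *intermediate experiment* with two changes. The words that are read are drawn uniformly, subject to zero checksums for the queried keys with $E_i'=0$. And $t_i$ is followed up exactly when $E_i'=1$. By the preceding paragraphs, the actual and intermediate experiments can be coupled to agree except with probability
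$$0.001+1/s+K2^{-k}+k^2/K.\tag{15}$$

**Step 5: Removing the Rounding.** Define the *ideal experiment* by replacing $E_i'$ in the intermediate experiment with the indicator $E_i$ from Appendix B.4. Given $G$ and the pilot readings, both families consist of independent Bernoulli variables. Their parameters are $\pi'=\pi_b(z_{j(Z_i)},U_i)$ and $\pi=\pi_b(Z_i,U_i)$, respectively.

Except with probability $1/K$, all $|Z_i|\le\bar z$. In that case (14) gives $|\pi'-\pi|\le3\delta\xi\pi$, and also $1-\pi\ge\delta$. If $\pi=0$, the two laws coincide. Otherwise,
$$\mathrm{KL}\big(\mathrm{Bernoulli}(\pi')\,\|\,\mathrm{Bernoulli}(\pi)\big)\le\frac{(\pi'-\pi)^2}{\pi(1-\pi)}\le9\delta\xi^2.$$
The sum over $i$ is at most $9K\delta\xi^2=10^{-4}$. By Pinsker's inequality, the intermediate and ideal experiments are within $0.008+1/K$ in total variation.

Combine this with (15) and take $R$ large. Under each hypothesis, the joint laws of the addresses, $G$ and the data in the actual and ideal experiments are then within $0.01$. The addresses have the same law in all of these experiments. So we can fix addresses for which the two conditional total variation distances, one for each $b$, sum to at most $0.02$. This choice fixes the rule, and it does not depend on $I$.

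**Step 6: Conclusion.** In the ideal experiment, the array readings are generated from $(Z_i,E_i)_{i\le K}$ by a mechanism that does not involve $b$. Steps 4–6 of Appendix B.4 therefore apply to it, and (13) holds.

If $I$ has coverage $1-\alpha$ under our rule, its ideal miscoverage probabilities satisfy $\alpha_1+\alpha_{-1}\le0.22$. Transferring (13) back to the actual experiment costs at most another $0.02$. Hence, for large $R$,
$$\Pr\big(|I|\ge R\,\omega(S)/8\big)\ge0.76-\frac4{3R}-\frac4{R^2}\ge\frac23.$$
Some $f$ in the support of a prior attains at least this probability. Since $R\asymp R^\star/\log R^\star$, the theorem follows. ∎
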